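\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\bw}{\bar w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{HOT Revisited: An Elementary Complexity Proof for Halpern Accelerated Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of the complexity theorem of Zhang, Gu, Yuan, and Sun for the HOT algorithm. The theorem states that the reduced optimal transport (OT) model on an $m\times n$ grid is solved to Karush-Kuhn-Tucker (KKT) accuracy $\varepsilon$ in $O(D(m^2n+mn^2)/\varepsilon)$ flops, where $D$ measures the distance from the initial point to the limit of the iterates. Specifically, we multiply the iterates by the iteration counter, which turns the algorithm into an absolute value recursion with constant coefficients. The $O(1/k)$ rate then follows from the triangle inequality and one unweighted telescoping sum. Moreover, we solve the linear system of each iteration by taking row and column averages. The proof uses no monotone operator theory, no fixed-point theorem, and no matrix inversion identity. It covers every initial point and every penalty parameter, includes the convergence of the iterates, and gives slightly better constants.
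\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Kantorovich-Wasserstein (KW) distance between two histograms with $M$ bins is the optimal value of an optimal transport (OT) problem, a linear program (LP) with $M^2$ variables. For an $m\times n$ grid with squared Euclidean ground distance, Auricchio et al.~\cite{ABGV} reduced the number of variables to $N=m^2n+mn^2$. Zhang, Gu, Yuan, and Sun~\cite{HOT} designed the HOT algorithm for this reduced model. Their main result \cite[Theorem~1]{HOT} is that HOT attains a Karush-Kuhn-Tucker (KKT) residual of $\varepsilon$ in $O(1/\varepsilon)$ iterations of $O(N)$ flops each. The algorithm takes four lines to state, but its analysis rests on several layers of operator theory and a long matrix computation. This paper replaces both by direct arguments.

\subsection{Related work and existing challenges}

The theorem has two independent parts, the number of iterations and the cost of one iteration. We review them in turn.

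\textbf{Challenges with the iteration count:}
The proof in \cite{HOT} follows \cite{SYZZ}. It identifies HOT with an accelerated degenerate proximal point method, shows that the resolvent is single-valued and Lipschitz continuous, and passes to a nonexpansive operator by the theory of \cite{BCLN}. It then invokes two theorems on the Halpern iteration \cite{Halpern}, that of Wittmann \cite{Wittmann} for convergence and that of Lieder \cite{Lieder} for the rate. The recent survey \cite{Survey} also takes its LP guarantees from \cite{SYZZ}. The shortest route we know is that of Zhang, Yuan, and Sun \cite{HPR}, who apply the same two theorems to the Peaceman-Rachford operator. Lieder's rate has in turn been proved by semidefinite programming duality \cite{Lieder} and by Lyapunov functions with iteration-dependent weights \cite{Diakonikolas,ParkRyu}. Each of these routes treats a general nonexpansive operator, so the result must afterwards be translated back to the LP.

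\textbf{Challenges with the linear system:}
Every iteration solves a system with the matrix $AA^\top$, where $A$ is the constraint matrix with one redundant row removed. The removal breaks the symmetry of the grid. The solution in \cite[Proposition~4]{HOT}, which is in the spirit of \cite{HPR}, needs a matrix square root and three applications of the Sherman-Morrison-Woodbury formula. For the unreduced OT model, it is known that keeping all the constraints leads to a formula in terms of row and column sums \cite{BSW,MLJ}.

\subsection{Contributions}

Our starting point is that one step of HOT takes the absolute value of the difference of a primal vector and a dual slack. Absolute value forms of complementarity are classical, and underlie van Bokhoven's modulus algorithm (see \cite{Schafer}). What we exploit is that the absolute value is positively homogeneous, so that the Halpern weights can be absorbed into the iterates. The contributions are the following.
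\begin{enumerate}
\item We show that the rescaled iterates obey
\[
X_k+S_k=u^0+|X_{k-1}-S_{k-1}|
\]
for a fixed vector $u^0$. Taking differences of this identity gives the $O(1/k)$ rate in a few lines, because the duality gap of an LP is an affine function and therefore telescopes.
\item We solve the linear system by restoring the redundant row and using two commuting averaging maps. The formula is checked by substitution, and it also proves that $A$ has full row rank.
\item We obtain \cite[Theorem~1]{HOT} in full. Convergence of the iterates is proved from the same recursion by the classical argument for the Halpern iteration \cite{Wittmann,Xu}, which we write out and do not claim as new.
\end{enumerate}
Beyond linear algebra and compactness, we use only LP duality, the fact that linear images of polyhedra are polyhedra, and the variational inequality for the projection onto a closed convex set.

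Section~\ref{sec:model} recalls the reduced model. Section~\ref{sec:hot} presents the algorithm, the linear solver, and the main theorem, and Section~\ref{sec:conclusion} concludes. The recursion, the rate, and the convergence are proved in Appendices~\ref{app:rec}, \ref{app:rate}, and~\ref{app:conv}, respectively.

\textbf{Notation.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, also on arrays. Inequalities between vectors, the absolute value $|v|$, the positive part $v_+$, and $\min(v,v')$ are taken entrywise. The indicator function of $\R^N_+$ is $\delta_{\R^N_+}$.

\section{The reduced model for KW distances}\label{sec:model}

Let $\mu^1,\mu^2\in\R^{m\times n}$ be nonnegative arrays, each with total sum one, and put $M=mn$ and $N=m^2n+mn^2$. The indices $i,p$ range over $1,\dots,m$, and $j,q$ range over $1,\dots,n$. The variable $x=(f^{(1)},f^{(2)})\in\R^N$ consists of flows $f^{(1)}_{i,p,j}$ from bin $(i,j)$ to bin $(p,j)$ and flows $f^{(2)}_{p,j,q}$ from bin $(p,j)$ to bin $(p,q)$. Their unit costs $(i-p)^2$ and $(j-q)^2$ form the vector $c\ge0$. The constraints are
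\begin{equation}\label{eq:flow}
\begin{aligned}
\textstyle\sum_i f^{(1)}_{i,p,j}-\sum_q f^{(2)}_{p,j,q}&=0 &&\forall (p,j),\\
\textstyle\sum_p f^{(1)}_{i,p,j}&=\mu^1_{i,j} &&\forall (i,j),\\
\textstyle\sum_j f^{(2)}_{p,j,q}&=\mu^2_{p,q} &&\forall (p,q).
\end{aligned}
\end{equation}
We write them as $\hat Ax=\hat b$, and view a vector in $\R^{3M}$ as a triple of $m\times n$ arrays. Let $e$ be the triple of constant arrays with values $1$, $-1$, and $1$. Then $\hat A^\top e=0$ and $\ip{e}{\hat b}=0$, so the last equation, the one with $(p,q)=(m,n)$, follows from the others. Removing it gives a system $Ax=b$ with $3M-1$ rows. The reduced model is
\begin{equation}\label{eq:P}
\min\{\ip{c}{x}\mid Ax=b,\ x\ge0\},
\end{equation}
and its dual is
\begin{equation}\label{eq:D}
\max\{\ip{b}{y}\mid A^\top y+z=c,\ z\ge0\}.
\end{equation}
Problem \eqref{eq:P} has the same optimal value as the OT problem \cite{ABGV}, although we will not need this fact. A triple $w=(y,z,x)$ is a \emph{KKT point} if
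\begin{equation}\label{eq:KKT}
Ax=b,\quad A^\top y+z=c,\quad x,z\ge0,\quad \ip{x}{z}=0.
\end{equation}
The KKT points are the zeros of the residual used in \cite{HOT},
\[
\cR(w)=\begin{pmatrix} b-Ax\\ z-(z-x)_+\\ c-A^\top y-z\end{pmatrix},
\]
whose middle block equals $\min(z,x)$.

The flow $f^{(1)}_{i,p,j}=\mu^1_{i,j}\sum_q\mu^2_{p,q}$, $f^{(2)}_{p,j,q}=\mu^2_{p,q}\sum_i\mu^1_{i,j}$ is feasible for \eqref{eq:P}, and the objective is nonnegative on the feasible set. By LP duality, a feasible LP that is bounded below has primal and dual optimal solutions with equal values. Moreover, the first two equations in \eqref{eq:KKT} give $\ip{x}{z}=\ip{c}{x}-\ip{b}{y}$, which is linear in $w$. Hence the KKT points form a nonempty polyhedron.

\section{The HOT algorithm and its complexity}\label{sec:hot}

We first bound the number of iterations, and then the cost of each one.

\subsection{HOT: iteration complexity and convergence}

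For $\sigma>0$, the augmented Lagrangian of \eqref{eq:D} is, up to a term depending only on $x$,
\[
L_\sigma(y,z;x)=-\ip{b}{y}+\delta_{\R^N_+}(z)+\frac{\sigma}{2}\Big\|A^\top y+z-c+\frac{x}{\sigma}\Big\|^2 .
\]
Algorithm~\ref{alg:HOT} is the method of \cite{HOT}. Its first step is well defined because $AA^\top$ is invertible, as Proposition~\ref{prop:solve} shows independently of the algorithm.

\begin{algorithm}[ht]
\caption{The HOT algorithm of \cite{HOT}.}\label{alg:HOT}
\begin{algorithmic}
\State \textbf{Input:} any $\sigma>0$ and any $w^0=(y^0,z^0,x^0)$.
\For{$k=0,1,\dots$}
\State Step 1. $\by^k=\arg\min_y L_\sigma(y,z^k;x^k)$.
\State Step 2. $\bx^k=x^k+\sigma(A^\top\by^k+z^k-c)$.
\State Step 3. $\bz^k=\arg\min_z L_\sigma(\by^k,z;\bx^k)$.
\State Step 4. With $\bw^k=(\by^k,\bz^k,\bx^k)$, set
\State \qquad $w^{k+1}=\frac{1}{k+2}w^0+\frac{k+1}{k+2}(2\bw^k-w^k)$.
\EndFor
\end{algorithmic}
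\end{algorithm}

The following two propositions are proved in Appendices~\ref{app:rate} and~\ref{app:conv}. The first does not depend on the second.

\begin{proposition}\label{prop:rate}
Let $w^*=(y^*,z^*,x^*)$ be any KKT point, and put $R_0=\|x^0-x^*+\sigma(z^0-z^*)\|$. Then, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\|\cR(\bw^k)\|\le\frac{\sqrt{1+\sigma^2}}{\sigma}\,\frac{R_0}{k+1}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:conv}
The sequence $\{\bw^k\}$ converges to a KKT point.
\end{proposition}

\subsection{A fast implementation by averaging}

The two minimizations in Algorithm~\ref{alg:HOT} amount to
\begin{align}
AA^\top\by^k&=b/\sigma-A(x^k/\sigma+z^k-c),\label{eq:y}\\
\bz^k&=(c-A^\top\by^k-\bx^k/\sigma)_+ .\label{eq:z}
\end{align}
Only \eqref{eq:y} needs attention. For an $m\times n$ array $Y$, define its column and row averages by
\[
(PY)_{i,j}=\frac1m\sum_pY_{p,j},\qquad (QY)_{i,j}=\frac1n\sum_qY_{i,q}.
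\]
Then $P^2=P$ and $Q^2=Q$, and $PQ=QP$ replaces every entry by the overall mean.

\begin{proposition}\label{prop:solve}
Given $r\in\R^{3M-1}$, append the unique last entry that makes the resulting triple $\hat r=(r_1,r_2,r_3)$ orthogonal to $e$. Put $H=r_1-Pr_2+Qr_3$, and define $Y=(Y_1,Y_2,Y_3)$ by
\[
\begin{gathered}
Y_1=\frac{1}{m+n}\Big(H+\frac mn PH+\frac nm QH\Big),\\
Y_2=\frac{r_2}{m}-PY_1,\qquad Y_3=\frac{r_3}{n}+QY_1 .
\end{gathered}
\]
Let $t$ be the last entry of $Y$, and write $Y-te=(y;0)$. Then $AA^\top y=r$. In particular, $AA^\top$ is invertible.
\end{proposition}

\begin{proof}
The entries of $\hat A^\top Y$ are $(Y_1)_{p,j}+(Y_2)_{i,j}$ and $(Y_3)_{p,q}-(Y_1)_{p,j}$. Substituting them into the left side of \eqref{eq:flow} shows that $\hat A\hat A^\top Y=\hat r$ reads
\[
\begin{gathered}
(m+n)Y_1+mPY_2-nQY_3=r_1,\\
m(PY_1+Y_2)=r_2,\qquad n(Y_3-QY_1)=r_3 .
\end{gathered}
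\]
The last two equations hold by definition. They turn the first into $BY_1=H$, where $B=(m+n)I-mP-nQ$. The entries of $H$ sum to $\ip{e}{\hat r}=0$, so $PQH=0$. Therefore
\[
BPH=nPH,\qquad BQH=mQH,
\]
and $(m+n)BY_1=BH+mPH+nQH=(m+n)H$, as required. Finally, $\hat A^\top e=0$ gives $A^\top y=\hat A^\top Y$. Thus $\hat AA^\top y=\hat r$, and we drop the last row. As $r$ was arbitrary, the square matrix $AA^\top$ is invertible.
\end{proof}

\begin{corollary}\label{cor:cost}
One iteration of Algorithm~\ref{alg:HOT} takes $O(N)$ flops.
\end{corollary}

\begin{proof}
Each column of $A$ has at most two nonzero entries, so products with $A$ and $A^\top$ take $O(N)$ flops. Applying $P$ or $Q$ takes $O(M)$ flops, and so does the solution of \eqref{eq:y} by Proposition~\ref{prop:solve}. All other operations are entrywise, and $M\le N$.
\end{proof}

We can now prove \cite[Theorem~1]{HOT}, with the rounding of the iteration count made explicit.

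\begin{theorem}\label{thm:main}
For every $\sigma>0$ and every $w^0$, the sequence $\{\bw^k\}$ of Algorithm~\ref{alg:HOT} converges to a KKT point $(y^*,z^*,x^*)$. Put
\[
D=\frac{1+\sigma}{\sigma}\big(\|x^0-x^*\|+\sigma\|z^0-z^*\|\big).
\]
For every $\varepsilon>0$, we have $\|\cR(\bw^k)\|\le\varepsilon$ as soon as $k\ge D/\varepsilon-1$. If $\varepsilon\le D$, this accuracy is reached in
\[
O\Big(D\,\frac{m^2n+mn^2}{\varepsilon}\Big)
\]
flops. If $\varepsilon>D$, it is already reached by $\bw^0$.
\end{theorem}

\begin{proof}
The limit exists and is a KKT point by Proposition~\ref{prop:conv}. Apply Proposition~\ref{prop:rate} to it. Since $\sqrt{1+\sigma^2}\le1+\sigma$ and $R_0\le\|x^0-x^*\|+\sigma\|z^0-z^*\|$, we get $\|\cR(\bw^k)\|\le D/(k+1)$. For $\varepsilon\le D$, it thus suffices to run the loop $\lceil D/\varepsilon\rceil\le2D/\varepsilon$ times, and Corollary~\ref{cor:cost} gives the flop count.
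\end{proof}

\begin{remark}
The constant in \eqref{eq:rate} is smaller than the constant $(1+\sigma)/\sigma$ of \cite[Proposition~3]{HOT}. The bounds on the objective error in that proposition also follow from our argument; see Remark~\ref{rem:obj}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the complexity theorem for HOT from an absolute value recursion and an averaging formula. The grid enters only through the existence of a KKT point and the cost of an iteration. Consequently, Propositions~\ref{prop:rate} and~\ref{prop:conv} hold, with the same proofs, for every solvable standard form LP whose constraint matrix has full row rank. The iterates are exactly those of \cite{HOT}, to which we refer for numerical experiments.

\appendices

\section{HOT as an absolute value recursion}\label{app:rec}

For $k\ge0$, define
\[
u^k=x^k+\sigma z^k,\quad s^k=\sigma(c-A^\top\by^k),\quad g^k=\min(\bx^k,s^k).
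\]
Equation \eqref{eq:y}, Step~2, and equation \eqref{eq:z} say, respectively, that
\begin{equation}\label{eq:steps}
A\bx^k=b,\quad \bx^k+s^k=u^k,\quad \sigma\bz^k=(s^k-\bx^k)_+=s^k-g^k .
\end{equation}
Hence $2(\bx^k+\sigma\bz^k)-u^k=\bx^k+s^k-2g^k=|\bx^k-s^k|$, and Step~4 gives
\[
(k+2)u^{k+1}=u^0+(k+1)|\bx^k-s^k| .
\]
Now rescale, by setting
\[
X_k=(k+1)\bx^k,\quad S_k=(k+1)s^k,\quad G_k=(k+1)g^k,
\]
and $X_{-1}=S_{-1}=0$. Then $G_k=\min(X_k,S_k)$ and
\begin{equation}\label{eq:rec}
X_k+S_k=u^0+|X_{k-1}-S_{k-1}|,\qquad k\ge0 .
\end{equation}

The vectors $\bx^k$ and $s^k$ lie in the affine spaces
\[
\mathcal X=\{x\mid Ax=b\},\qquad \mathcal S=\sigma c+\operatorname{range}A^\top ,
\]
whose directions are orthogonal. For a KKT point $w^*$, we write $s^*=\sigma z^*$ and $u^*=x^*+s^*$. Then $x^*\in\mathcal X$ and $s^*\in\mathcal S$, so
\begin{equation}\label{eq:orth}
\ip{x-x^*}{s-s^*}=0\qquad\forall x\in\mathcal X,\ s\in\mathcal S .
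\end{equation}

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
For $k\ge0$, consider the increments
\[
\xi_k=X_k-X_{k-1},\quad \eta_k=S_k-S_{k-1},\quad d_k=\xi_k+\eta_k .
\]
By \eqref{eq:rec}, we have $d_0=u^0$ and
\[
d_{k+1}=u^0+|X_k-S_k|-(X_k+S_k)=u^0-2G_k .
\]
On the other hand, subtracting two consecutive instances of \eqref{eq:rec} gives $d_{k+1}=|X_k-S_k|-|X_{k-1}-S_{k-1}|$. The triangle inequality, applied to each entry, yields
\begin{equation}\label{eq:one}
\|d_{k+1}\|^2\le\|\xi_k-\eta_k\|^2=\|d_k\|^2-4\ip{\xi_k}{\eta_k}.
\end{equation}
The coefficients $k+1$ and $-k$ sum to one, so $\xi_k\in\mathcal X$ and $\eta_k\in\mathcal S$. By \eqref{eq:orth} and $\ip{x^*}{s^*}=0$,
\[
\ip{\xi_k}{\eta_k}=\ip{\xi_k}{s^*}+\ip{\eta_k}{x^*}.
\]
The right side is linear in the increments, so summing \eqref{eq:one} from $0$ to $k$ gives
\[
\|u^0-2G_k\|^2\le\|u^0\|^2-4\ip{X_k}{s^*}-4\ip{S_k}{x^*},
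\]
that is,
\begin{equation}\label{eq:key}
\|G_k\|^2+\ip{X_k}{s^*}+\ip{S_k}{x^*}\le\ip{G_k}{u^0}.
\end{equation}
Since $X_k,S_k\ge G_k$ and $x^*,s^*\ge0$, it follows that $\|G_k\|^2\le\ip{G_k}{u^0-u^*}$. As $\|u^0-u^*\|=R_0$, we conclude that
\begin{equation}\label{eq:g}
(k+1)\|g^k\|=\|G_k\|\le R_0 .
\end{equation}

It remains to read off the residual. By \eqref{eq:steps}, the first block of $\cR(\bw^k)$ is zero and the third is $g^k/\sigma$. The vectors $\bz^k=(s^k-\bx^k)_+/\sigma$ and $\bx^k-g^k=(\bx^k-s^k)_+$ satisfy $\min(\bz^k,\bx^k-g^k)=0$. The minimum is $1$-Lipschitz in each argument, so the second block $\min(\bz^k,\bx^k)$ has norm at most $\|g^k\|$. Thus $\|\cR(\bw^k)\|^2\le(1+\sigma^{-2})\|g^k\|^2$, and \eqref{eq:rate} follows from \eqref{eq:g}.
\end{proof}

\begin{remark}
The bound \eqref{eq:g} is the LP case of Lieder's bound \cite{Lieder}. Using $\ip{\bx^k}{s^k}=\ip{g^k}{u^k-g^k}$, one can rewrite \eqref{eq:key} as $k\|g^k\|^2\le\ip{g^k}{u^0-u^k}$, which is the inequality behind the Lyapunov analyses of \cite{Diakonikolas,ParkRyu}. The simplification lies in its derivation, which needs neither an operator nor a choice of potential and weights.
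\end{remark}

\begin{remark}\label{rem:obj}
We have $\sigma(k+1)\ip{c}{\bx^k-x^*}=\ip{X_k}{s^*}$, because $\sigma c-s^*\in\operatorname{range}A^\top$ and $\ip{x^*}{s^*}=0$. From $X_k,S_k\ge G_k$ and \eqref{eq:key},
\[
0\le\ip{X_k-G_k}{s^*}\le\ip{G_k}{u^0-u^*}-\|G_k\|^2\le R_0^2/4 .
\]
Together with \eqref{eq:g}, this gives
\[
-\frac{\|z^*\|R_0}{k+1}\le\ip{c}{\bx^k-x^*}\le\frac{(\sigma\|z^*\|+R_0/4)R_0}{\sigma(k+1)} .
\]
These are the objective bounds of \cite[Proposition~3]{HOT}, with $R_0/4$ in place of $R_0$ inside the parentheses.
\end{remark}

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

\begin{proof}
The set $U=\{x+\sigma z\mid (y,z,x)\text{ is a KKT point}\}$ is a nonempty polyhedron. Choose a KKT point $w^*$ for which $u^*$ is the projection of $u^0$ onto $U$. By \eqref{eq:orth},
\begin{equation}\label{eq:pyth}
\|u^k-u^*\|^2=\|\bx^k-x^*\|^2+\|s^k-s^*\|^2 .
\end{equation}
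Moreover, $\bw^k$ is the value at $(\bx^k,s^k)$ of the continuous map
\[
(x,s)\mapsto\big((AA^\top)^{-1}A(c-s/\sigma),\ (s-x)_+/\sigma,\ x\big),
\]
which sends $(x^*,s^*)$ to $w^*$. It therefore suffices to show that $u^k\to u^*$.

Put $E_k=(k+1)(u^k-u^*)$ and $E_{-1}=0$. Complementarity gives $u^*=|x^*-s^*|$. Hence, by \eqref{eq:rec}, the triangle inequality, and \eqref{eq:orth}, for $k\ge0$,
\begin{equation}\label{eq:E}
\begin{aligned}
\|E_k-E_0\|&=\big\|\,|X_{k-1}-S_{k-1}|-k|x^*-s^*|\,\big\|\\
&\le\|(X_{k-1}-kx^*)-(S_{k-1}-ks^*)\|\\
&=\|E_{k-1}\| .
\end{aligned}
\end{equation}
By induction $\|E_k\|\le(k+1)\|E_0\|$, so $\{u^k\}$ is bounded. By \eqref{eq:pyth} and the map above, $\{\bw^k\}$ is bounded as well. Its cluster points are KKT points by \eqref{eq:rate}. Since $u^k=\bx^k+\sigma\bz^k+g^k$ and $g^k\to0$, every cluster point $u$ of $\{u^k\}$ lies in $U$, and so satisfies $\ip{u^0-u^*}{u-u^*}\le0$. Consequently,
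\[
\gamma_k:=\max\{0,\ip{u^0-u^*}{u^k-u^*}\}\to0 .
\]
Squaring \eqref{eq:E} gives $\|E_k\|^2\le\|E_{k-1}\|^2+2(k+1)\gamma_k$. Summing, and dividing by $(k+1)^2$, we obtain
\[
\|u^k-u^*\|^2\le\frac{2}{k+1}\sum_{\ell=0}^k\gamma_\ell\to0 .\qedhere
\]
\end{proof}

\end{document}
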